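# Mutual Renormalization: Root-N Fitting of Generic Curve Pairs under Common Noise of Arbitrary Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*— Renormalization corrects a conic fit for noise of unknown size but prescribed form. We show that the form need not be prescribed if the image contains two curves. We assume that the data are labeled by curve and that the noise is additive, independent of the true points, and identically distributed on both curves. Its distribution is arbitrary. Suppose that two algebraic curves of known degrees are in general position (for ellipses: not homothetic), and that the true points are bounded and have positive densities on two outer arcs facing a common direction. Then both curves can be estimated, up to an unavoidable common translation, with root-mean-square error $O(1/\sqrt N)$. For two complete ellipses with smooth positive densities, sought in a compact class of such pairs, the same rate holds unless one distribution of true points is a translate of the other. In that case the ellipses are not identifiable.**

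***Index Terms*—Conic, algebraic curve, curve fitting, unknown noise, renormalization.**

## I. Introduction

The errors in the edge points of an image come from the optics, the sensor, and the edge detector. There is little reason for them to be Gaussian or isotropic, and a fit that assumes the wrong distribution generally remains biased however many points are collected. Kanatani [7] treated conic fitting as inference about the true points and introduced *renormalization*, which estimates the noise level together with the conic. His aim was to dispense with prior knowledge of the noise. His scheme, however, assumes isotropy and neglects the fourth moment.

Later methods also restrict the noise. Hyper-renormalization [8] is a small-noise method. Adjusted least squares is consistent for quadrics under Gaussian noise [9], and debiased moment matrices attain the rate $1/\sqrt N$ for algebraic sets under Gaussian noise of known covariance [6]. Parametric noise families are treated in [12].

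Gassiat, Le Corff, and Lehéricy [5] showed that deconvolution is possible for unknown noise with independent components. Under that assumption and finite variance, Capitao-Miniconi and Gassiat [2] estimated a circle at the rate $N^{-1/2+\delta}$. This is the closest earlier result; for general supports the rates are logarithmic [3]. Unknown symmetric noise has been treated in density estimation [4] and in line fitting [10].

For one curve, some restriction is unavoidable. Points on an ellipse $C$ with noise distributed on an ellipse $C^*$ give the same data as points on $C^*$ with noise distributed on $C$. However, the real image used in [7] contains five ellipses, and it is reasonable to expect the curves of one image to share their noise.

In this correspondence, we show that *two curves can calibrate each other*. For two curves in general position with suitably visible arcs, we obtain the rate $1/\sqrt N$, up to a common translation, for every common noise distribution. The distributions of the true points along the curves are also unknown. For complete ellipses with smooth positive densities, we determine the exceptional pairs exactly.

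## II. Statistical Model of Noise

For $j=1,2$, let $C_j$ be the curve $q_j(x)=0$, where $q_j$ is a real polynomial of known degree $d_j\ge2$ whose coefficient vector has unit norm. We observe

$$y_{j\alpha}=x_{j\alpha}+\Delta x_{j\alpha},\qquad \alpha=1,\dots,N. \tag{1}$$

The true points $x_{j\alpha}$ have an unknown distribution $\mu_j$ on $C_j\cap D$, where $D$ is a known closed disk. The errors $\Delta x_{j\alpha}$ have an unknown distribution $\nu$. All these variables are independent.

For $0<\rho\le1$, let $\mathcal N(\rho)$ be the set of distributions whose characteristic function satisfies $|\hat\nu(\xi)|\ge1/2$ for $|\xi|\le\rho$. *Every* probability distribution on $\mathbb R^2$ belongs to some $\mathcal N(\rho)$. The estimator will not use $\rho$.

A *candidate* is a quadruple $c^*=(q_1^*,q_2^*,\mu_1^*,\mu_2^*)$, where $q_j^*$ is a real polynomial of unit norm and degree at most $d_j$, and $\mu_j^*$ is a probability distribution on $\{q_j^*=0\}\cap D$. Degenerate curves are allowed. The set of all candidates is compact when distributions are given the weak topology.

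A shift of $\nu$ cannot be distinguished from a shift of both curves. We therefore measure the error by

$$\operatorname{err}(c^*)=\inf_{y\in\mathbb R^2}\sum_{j=1}^2\min_\pm\big\|N[q_j^*(\cdot+y)]\pm q_j\big\|, \tag{2}$$

where $N[\cdot]$ denotes scaling to unit norm. This error accounts for shape, size, orientation, and relative position.

We say that $C_1,C_2$ are in *general position* if the following hold over $\mathbb C$.

- **(P1)** Each projective curve is nonsingular and meets the line at infinity in $d_j$ distinct points.
- **(P2)** The $n_j=d_j(d_j-1)$ tangents of $C_j$ with a given direction undergo all $n_j!$ permutations as the direction moves along closed paths.
- **(P3)** No asymptote or inflectional tangent of $C_1$ is parallel to an asymptote or inflectional tangent of $C_2$.

For conics, this means two ellipses or hyperbolas without a common asymptotic direction. In particular, *two ellipses are in general position exactly when they are not homothetic*, that is, not related by a scaling and a translation.

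In any degrees, almost every pair is in general position. Indeed, the projection of an irreducible nonlinear plane curve from all but finitely many points has the full symmetric group as its monodromy group [11, Theorem 3.6]. Applied to the dual curve, this gives (P2) for all but finitely many choices of the line at infinity. Condition (P3) holds after almost any linear map is applied to one curve.

A unit vector $\theta$ is *regular* for $\mu_j$ if $\theta\cdot x$ has a unique maximum point on $\operatorname{supp}\mu_j$ and, at that point, $C_j$ has normal $\theta$ and nonzero curvature and $\mu_j$ has a finite positive derivative with respect to arc length. Our visibility condition is:

- **(V)** The set $\Theta$ of directions regular for both $\mu_1$ and $\mu_2$ is uncountable.

By Lebesgue's differentiation theorem, (V) holds if each $\mu_j$ has a positive density on an *outer arc*, meaning an arc on the boundary of the convex hull of its support, and the outward normals of the two arcs share an interval. The arcs may be arbitrarily short. On an ellipse, every arc of the support is outer.

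## III. Mutual Renormalization

Let $\psi_j$ be the characteristic function of $\mu_j$. The data have characteristic functions $\phi_j=\psi_j\hat\nu$, so $\phi_1\psi_2=\phi_2\psi_1$ whatever $\nu$ is. This is the cross relation of blind channel identification [13]. As in [2], [5], we impose our relation only at low frequencies. Fix a compact set $\mathcal C$ of candidates that contains the true one.

*Mutual Renormalization*$(\{y_{j\alpha}\})$:

1) Compute $\hat\phi_j(\xi)=N^{-1}\sum_\alpha e^{i\xi\cdot y_{j\alpha}}$.
2) For a candidate with characteristic functions $\psi_j^*$, define

$$J(c^*)=\int_{|\xi|\le1}|\hat\phi_1\psi_2^*-\hat\phi_2\psi_1^*|^2\,d\xi. \tag{3}$$

3) Return a measurable choice of $\hat c\in\mathcal C$ with $J(\hat c)\le\min_{\mathcal C}J+1/N$.

**Theorem 1:** *Let $C_1,C_2$ be in general position, and assume (V). The set $\mathcal C$ may be the set of all candidates. For every $\rho$ there is a constant $M$, depending only on $\rho$, $\mathcal C$, and the true curves and distributions $\mu_j$, such that*

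$$\sup_{\nu\in\mathcal N(\rho)}E[\operatorname{err}(\hat c)^2]\le\frac MN\qquad\text{for all }N. \tag{4}$$

Call a distribution *smooth* if it has a positive $C^\infty$ density on a complete ellipse.

**Theorem 2:** *Let $d_1=d_2=2$, and suppose that both distributions of every candidate in $\mathcal C$ are smooth. If $\mu_2$ is not a translate of $\mu_1$, then (4) holds.*

The exception is necessary. If $\mu_2=\mu_1*\delta_y$ and $\mu^*$ is any smooth distribution, then $(\mu_1,\mu_2)$ with noise $\mu^*$ gives the same data as $(\mu^*,\mu^**\delta_y)$ with noise $\mu_1$.

The order $1/N$ cannot be improved uniformly near the truth, even for known standard Gaussian noise. Translating $\mu_1$ alone by a small vector $y$ produces an error (2) of order $|y|$ and a Kullback–Leibler divergence of at most $N|y|^2/2$, so the usual two-point bound applies.

If the noise has a symmetry, one ellipse can serve as its own partner.

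**Corollary:** *Let the data come from one distribution $\mu$ on an ellipse $q=0$, and let $\nu$ be invariant under a rotation $S$. Use $\{Sy_\alpha\}$ as the second sample, and use only candidates whose second member is the image of the first under $S$. Then $E[\min_\pm\|\hat q\pm q\|^2]=O(1/N)$ in each of the following cases.*

*(a) $S=-I$, the candidates are smooth, and $\mu$ is not symmetric about the center of its ellipse.*

*(b) $S$ is a quarter turn, the ellipse is not a circle, and $\mu$ has a positive density on an arc whose normal turns through more than $90^\circ$.*

*Proof:* The proofs below do not use independence between the two samples. Apply Theorem 2 in case (a) and Theorem 1 in case (b). When $\operatorname{err}(\hat c)$ is small, it bounds, up to a constant, the errors in the centered ellipse and in the difference of the two centers. That difference is $S-I$ applied to the center, and $S-I$ is invertible. Otherwise, we use that the loss is bounded. ∎

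## IV. Rigidity and the Rate of Convergence

Define the entire functions $u_j(t)=\int e^{t\cdot x}d\mu_j(x)$, $t\in\mathbb C^2$, so that $\psi_j(\xi)=u_j(i\xi)$. The dot product is always bilinear. Since $\mu_j$ lies on $C_j$, we have $q_j(\partial)u_j=0$. Call a candidate *equivalent* to the truth if

$$u_1u_2^*=u_2u_1^*. \tag{5}$$

A change of the noise multiplies both $u_j$ by the same factor. Hence a perturbation of the curves by real polynomials $\dot q_j$ of degree at most $d_j$ is invisible to first order if some function $w$ satisfies

$$q_j(\partial)(wu_j)+\dot q_j(\partial)u_j=0,\qquad j=1,2. \tag{6}$$

Let $E_t$ denote integration of the variable $x_j$ against $e^{t\cdot x}d\mu_j(x)/u_j(t)$. Then (6) reads

$$L_jw=e_j,\qquad L_j=E_t[q_j(x_j+\partial)],\qquad e_j=-E_t[\dot q_j(x_j)], \tag{7}$$

where coefficients stand to the left of derivatives. Note that $L_j1=0$. We call $\dot q$ *trivial* if $\dot q_j=y\cdot\nabla q_j+c_jq_j$ with the same $y\in\mathbb R^2$ for both $j$. The trivial perturbations form a four-dimensional space $\mathcal T$.

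Let $\Sigma$ be a proper analytic subset of $\mathbb C^2$. We say that (7) is of *finite type* off $\Sigma$ if the equations and their derivatives express all derivatives of $w$ of some order as affine functions of the lower ones, with coefficients holomorphic off $\Sigma$. The lower derivatives then satisfy a linear ordinary differential system along every complex line. Solving it radially shows that a formal power series solution at a point outside $\Sigma$ converges. It also shows that the solution continues along every path in the connected set $\mathbb C^2\setminus\Sigma$.

Call $(\mu_1,\mu_2)$ *rigid* if, for some such $\Sigma$ and every $\dot q$, the system is of finite type off $\Sigma$ and has a local holomorphic solution there only when $\dot q$ is trivial.

**Proposition 1:** *Suppose that every equivalent candidate in $\mathcal C$, after a common translation, has $q_j^*$ proportional to $q_j$ and is rigid. Then (4) holds.*

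*Proof:* Let $\Delta(c^*)$ be the $L^2$ norm of $\psi_1\psi_2^*-\psi_2\psi_1^*$ on $|\xi|\le\rho$. We claim that

$$\operatorname{err}(c^*)\le M_0\,\Delta(c^*)\qquad(c^*\in\mathcal C). \tag{8}$$

Granting this, put $\eta=\sum_j\|\hat\phi_j-\phi_j\|$, with $L^2$ norms on the unit disk. Then $E[\eta^2]\le4\pi/N$, and $J\le\eta^2$ at the truth. Since $|\hat\nu|\ge1/2$ on $|\xi|\le\rho$,

$$\tfrac12\Delta(\hat c)\le J(\hat c)^{1/2}+\eta\le2\eta+N^{-1/2}.$$

This proves (4).

If (8) fails, there are candidates $c_n$ with $\Delta(c_n)/\operatorname{err}(c_n)\to0$. The error is bounded, so a subsequence converges to a candidate $c^*$ with $\Delta(c^*)=0$. By analyticity, $c^*$ is equivalent. Translating all these candidates and rescaling their polynomials, we may assume $q_j^*=q_j$.

By the implicit function theorem, further translations and rescalings tending to the identity make $\delta q_n=(q_{jn}-q_j)_{j=1,2}$ orthogonal to $\mathcal T$. None of these operations changes $\Delta$ or err. Thus $\delta_n=\|\delta q_n\|$ is positive and $\Delta(c_n)=o(\delta_n)$. Along a subsequence, $\delta q_n/\delta_n$ tends to a unit vector $\dot q\perp\mathcal T$.

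Work at $t=i\xi$, with $\xi$ in a disk about $0$ so small that $u_j$ and $u_j^*$ stay away from zero. Put $W_n=u_{1n}/u_1^*$. By (5), $W_nu_2^*=u_{2n}+o(\delta_n)$ in $L^2$. Also, $q_j(\partial)u_{jn}=-\delta q_{jn}(\partial)u_{jn}$, and $u_{jn}\to u_j^*$ with all derivatives. Writing $\mathcal Lw=(q_j(\partial)(wu_j^*))_j$, we obtain

$$\mathcal L(W_n/\delta_n)\to F:=(-\dot q_j(\partial)u_j^*)_j \tag{9}$$

in the sense of distributions.

For each $m$, the derivatives of $\mathcal Lw$ up to order $m$ are obtained by applying an analytic matrix $\mathcal M_m(\xi)$ to finitely many derivatives of $w$. By Baire's theorem, there is a point $\xi_0$ with $i\xi_0\notin\Sigma$ at which every $\mathcal M_m$ has its maximal rank. Any left null vector of $\mathcal M_m(\xi_0)$ extends to a smooth field of left null vectors near $\xi_0$. This field is a differential operator that annihilates the range of $\mathcal L$, so by (9) it annihilates $F$.

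Hence $\mathcal Lw=F$ is solvable to every finite order at $\xi_0$. The solution sets form an inverse system of nonempty finite-dimensional affine spaces, so there is a formal power series solution. It converges because the system is of finite type. Rigidity now gives $\dot q\in\mathcal T$, a contradiction. ∎

## V. Tangents and Identifiability

In this section and the next, we assume the hypotheses of Theorem 1. Choose a direction every neighborhood of which contains uncountably many members of $\Theta$. There are uncountably many such directions, so we can avoid any given countable set. After a rotation, write nearby directions as positive multiples of $(1,z)$.

A *tangent branch* of an irreducible nonlinear curve is an analytic family $x(z)$ of its points with normal $(1,z)$. Put $h(z)=(1,z)\cdot x(z)$. Since $(1,z)\cdot x'=0$, we have $x=(h-zh',h')$, and we also call $h$ a tangent branch. The signed radius of curvature is $(1+z^2)^{3/2}h''$.

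The function $h$ is algebraic over $K=\mathbb C(z)$. Its minimal polynomial is the equation of the dual curve, whose total degree in $(z,h)$ is at most $d(d-1)$ for a curve of degree at most $d$. Looking at the two leading coefficients in $h$ gives the following fact.

- **(T)** We have $[K(h):K]\le d(d-1)$. If equality holds, the average of the conjugates of $h$ is an affine function of $z$.

By (P1) and Bézout's theorem, $C_j$ has $n_j$ distinct points of tangency for every direction other than those of its asymptotes and inflectional tangents. So equality holds in (T) for $C_j$.

Let $\tilde K_j$ be the field generated by all branches of $C_j$. By (P3), $\tilde K_1\cap\tilde K_2$ is unramified over the whole Riemann sphere. With (P2), this gives

$$\tilde K_1\cap\tilde K_2=K,\qquad \operatorname{Gal}(\tilde K_1\tilde K_2/K)=S_{n_1}\times S_{n_2}. \tag{10}$$

Replacing $\Theta$ by an uncountable subset, we may assume that the maximum points for $\mu_j$ lie on one branch $x_j(z)$. Write $h_j$ for its function $h$, put $K_j=K(h_j)$, and define $k_j$ by $\nabla q_j(x_j)=k_j(1,z)$.

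**Proposition 2:**

*(a) The functions $h_1''$ and $h_2''$ are not identical.*

*(b) For all but countably many $z$, the following holds. If $\lambda\in\mathbb C^2$, $x_j(z)+\lambda\in C_j$ for both $j$, and one of these two points has normal $(1,z)$, then $\lambda=0$.*

*(c) If $\dot q_1(x_1)/k_1\equiv\dot q_2(x_2)/k_2$, then $\dot q$ is trivial.*

*(d) Suppose $h_1-h_2=h_1^*-h_2^*$, where each $h_j^*$ is affine or is a tangent branch of a curve of degree at most $d_j$. Then, for some affine $\ell$, the pair $(h_1^*,h_2^*)$ equals $(\ell+h_1,\ell+h_2)$ or $(\ell-h_2,\ell-h_1)$.*

*Proof:* (a) Otherwise $h_1-h_2\in K$, and (10) gives $h_1\in K$. This contradicts $n_1\ge2$.

(b) If the assertion fails, then, after exchanging indices if necessary, there is a branch $\tilde x_1\ne x_1$ such that $x=x_2+\tilde x_1-x_1$ lies on $C_2$ identically. Since $(1,z)\cdot x'=0$, the point $x$ is constant or is a tangent branch of $C_2$. By (10), the components of $\tilde x_1-x_1$ lie in $K$. They therefore equal their Galois averages, which are zero. This is a contradiction.

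(c) The function $-\dot q_j(x_j)/k_j$ is the derivative at $\epsilon=0$ of the corresponding branch $h$ of the curve $q_j+\epsilon\dot q_j=0$. That curve satisfies (P1) for small $\epsilon$. By (T), the Galois average of $\dot q_j(x_j)/k_j$ is therefore affine. If the two functions coincide, they lie in $K$, so both equal $y\cdot(1,z)$ for some real $y$. Then $\dot q_j-y\cdot\nabla q_j$ vanishes on an arc of the irreducible curve $C_j$ and is a constant multiple of $q_j$.

(d) If an automorphism $\sigma$ fixes $h_1-h_2$, then $\sigma h_1-h_1=\sigma h_2-h_2$ lies in $K$ and has average zero, so it vanishes. Thus $h_1-h_2$ generates $K_1K_2$, which has degree $n_1n_2$. The fields $K_j^*=K(h_j^*)$ have degrees at most $n_j$, and their compositum contains $K_1K_2$. Hence they are distinct subfields of $K_1K_2$, of degrees exactly $n_j$.

Intermediate fields correspond to subgroups $\Gamma\supset S_{n_1-1}\times S_{n_2-1}$. Suppose that one $n_j$, say $n_1$, is at least 3. If the first projection of $\Gamma$ is larger than $S_{n_1-1}$, conjugation shows that $\Gamma$ contains two distinct point stabilizers in $S_{n_1}\times\{1\}$, and hence all of that group. In either case $\Gamma$ contains its first projection times $\{1\}$, so it is a product. Point stabilizers are maximal, so the only proper intermediate fields are $K_1$ and $K_2$. If $n_1=n_2=2$, there is a third. It has four branch points, whereas the field of a conic has at most two.

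Therefore $\{K_1^*,K_2^*\}=\{K_1,K_2\}$. According to the order, either $h_1^*-h_1=h_2^*-h_2$ or $h_1^*+h_2=h_2^*+h_1$ lies in $K$. It equals its Galois average, which is affine by (T). ∎

**Proposition 3:** *Every equivalent candidate has $q_j^*$ proportional to $q_j(\cdot-y)$, with the same $y$ for both $j$.*

*Proof:* The limit $H_j(\theta)=\lim_{T\to\infty}T^{-1}\log u_j(T\theta)$ is the maximum of $\theta\cdot x$ on $\operatorname{supp}\mu_j$. By (5),

$$H_1-H_2=H_1^*-H_2^*. \tag{11}$$

For all but countably many $\theta$, the maximum defining $H_j^*$ is attained at a unique point $p$. If $p$ is a nonsingular point of the reduced curve $q_j^*=0$ and $\theta$ is not normal there, then $p$ is also the unique maximum point for all nearby directions. There are only countably many such points. Singular points and straight components are finite in number.

Consequently, on an uncountable subset of $\Theta$, each $H_j^*(1,z)$ equals a fixed affine function or a fixed tangent branch. By (11) and analyticity, Proposition 2(d) applies. Its second alternative is impossible, because $H_1^*(1,z)$ is convex while $h_2''>0$ on $\Theta$. In the first alternative, write $\ell=y\cdot(1,z)$. Then $q_j^*$ vanishes on an arc of $C_j+y$, and the assertion follows. ∎

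## VI. Rigidity in General Position

The difficulty is that the function $w$ in (7) need not come from any distribution and might grow exponentially. We control it along one ray by means of the commutator of $L_1$ and $L_2$.

**Proposition 4:** *Every equivalent candidate that lies on the true curves is rigid.*

*Proof:* The principal part of $L_j$ is the leading form of $q_j$. These two forms are coprime by (P3), so they generate all forms of degree $d_1+d_2-1$. Hence (7) is of finite type off $\Sigma=\{u_1u_2=0\}$, which does not meet $\mathbb R^2$. By continuing a local solution and taking its real part, we obtain a real solution on all of $\mathbb R^2$. This applies to any pair of compactly supported distributions on the true curves.

Fix $\theta\in\Theta$ at which $h_1''\ne h_2''$ and Proposition 2(b) holds. Only countably many directions are excluded. Let $\tau\perp\theta$ be a unit vector. Let $p_j$ be the maximum points and $r_j>0$ the radii of curvature there, so that $r_1\ne r_2$. Rescaling $k_1,k_2$ by a common factor, write $\nabla q_j(p_j)=k_j\theta$.

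*Step 1: Scaling.* Introduce coordinates $(a,b)$, $a>0$, by

$$t=\epsilon^{-2}a\,\theta+\epsilon^{-1}b\,\tau,\qquad \partial_\theta=\epsilon^2\partial_a,\quad\partial_\tau=\epsilon\,\partial_b. \tag{12}$$

Let $\mathcal S$ be the class of families of functions of $(a,b)$ that converge locally uniformly, with all derivatives, as $\epsilon\to0$. A family need only be defined on each compact set for small $\epsilon$. In this sense, for suitable positive numbers $c_j(\epsilon)$,

$$c_j(\epsilon)\,e^{-t\cdot p_j}u_j(t)\to a^{-1/2}e^{r_jb^2/(2a)}. \tag{13}$$

To see this, put $Z=\tau\cdot(x-p_j)/\epsilon$ and $U=\theta\cdot(x-p_j)/\epsilon^2$, so that $e^{-t\cdot p_j}u_j=\int e^{aU+bZ}d\mu_j$. Since $\theta$ is regular, the image of $\mu_j/\epsilon$ under $(Z,U)$ converges vaguely to a positive multiple of $dZ$ on the parabola $U=-Z^2/(2r_j)$. On the support, $-U$ is comparable to $|x-p_j|^2/\epsilon^2$, and $\mu_j\{|x-p_j|\le\delta\}=O(\delta)$. The tails are therefore uniformly small, even after multiplication by powers of $Z$ and $U$. This proves (13).

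It follows from (13) that all moments of $(Z,U)$ under $E_t$ belong to $\mathcal S$, and that $z_j:=E_t[Z]\to r_jb/a$. Steps 2–4 use only (13) and the fact that $\mu_j$ lies on $C_j$.

*Step 2: A third equation.* Put $F_j(\lambda)=q_j(p_j+\lambda)$ and $G_j=\tau\cdot\nabla F_j$. Let $\mathcal S[\partial]$ denote the differential operators in $\partial_\theta,\partial_\tau$ with coefficients in $\mathcal S$. Taylor expansion gives

$$L_j\in F_j(\partial)+\epsilon z_jG_j(\partial)+\epsilon^2\mathcal S[\partial].$$

Also, $e_j\in\mathcal S$ and $e_j\to-\dot q_j(p_j)$. By (12), each derivative that falls on a coefficient gains at least one factor $\epsilon$. Hence

$$[L_1,L_2]\in\epsilon^2(\partial_bz_2-\partial_bz_1)(G_1G_2)(\partial)+\epsilon^3\mathcal S[\partial]. \tag{14}$$

Define $L_3=a(r_2-r_1)^{-1}\epsilon^{-2}[L_1,L_2]$. Its coefficients converge to those of $F_3(\partial)$, where $F_3=G_1G_2$.

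Call an operator in $\mathcal S[\partial]$ *admissible* if it has no term of order zero and its coefficient of $\partial_\tau$ lies in $\epsilon\mathcal S$. Admissible operators map $\mathcal S$ into $\epsilon^2\mathcal S$. They remain admissible when composed on the left with $\partial_\theta$ or $\partial_\tau$. Since $G_j(0)=0$, the operators $L_1,L_2,L_3$ are admissible. From $[L_1,L_2]w=L_1e_2-L_2e_1$, we obtain $L_3w\in\mathcal S$.

*Step 3: Elimination.* Write $\lambda=\lambda_\theta\theta+\lambda_\tau\tau$. Then

$$F_j\equiv k_j\Big(\lambda_\theta+\frac{\lambda_\tau^2}{2r_j}\Big)\pmod{\lambda_\theta^2,\ \lambda_\theta\lambda_\tau,\ \lambda_\tau^3},\qquad j=1,2. \tag{15}$$

Since $r_1\ne r_2$, Nakayama's lemma shows that $F_1,F_2$ generate the ideal $(\lambda_\theta,\lambda_\tau^2)$ locally at the origin. This ideal contains $F_3$. By Proposition 2(b), the three polynomials have no other common complex zero. Hence $(F_1,F_2,F_3)=(\lambda_\theta,\lambda_\tau^2)$ as polynomial ideals.

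Every monomial other than $1$ and $\lambda_\tau$ can thus be written as $\sum_{j=1}^3P_jF_j$. If $n$ is large enough, the monomials of degree at most $n$ have such expressions with $\deg P_j+\operatorname{ord}L_j\le n$. Indeed, the coprime leading forms reduce any monomial of degree at least $d_1+d_2-1$ to lower degree without exceeding its degree, and only finitely many monomials remain.

Apply the corresponding admissible operators $\sum P_j(\partial)L_j$ to $w$. We obtain a square linear system for the derivatives of $w$ of order at most $n$, other than $w$ and $\partial_\tau w$. Its matrix has entries in $\mathcal S$ and tends to the identity. Its right-hand side lies in $\epsilon\mathcal S\,\partial_\tau w+\mathcal S$. Solving it and putting $v=\epsilon^2\big(w(t)-w(\epsilon^{-2}\theta)\big)$, we find

$$v_a=s_1v_b+s_2,\qquad v_{bb}=s_3v_b+s_4,\qquad s_1,\dots,s_4\in\mathcal S, \tag{16}$$

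with $s_2=s_4=0$ if $\dot q=0$. Differentiating the first equation in $b$ also expresses $v_{ab}$ in terms of $v_b$. By Gronwall's inequality, $v$ and each of its derivatives are $O(1+|m(\epsilon)|)$ on compact sets, where $m(\epsilon)=v_b(1,0)$. If $\dot q=0$, they are $O(|m(\epsilon)|)$.

*Step 4: The limit equations.* By (12), (15), and $z_j\to r_jb/a$, any limit of $v$ satisfies

$$v_a+\frac ba v_b+\frac1{2r_j}v_{bb}=-\frac{\dot q_j(p_j)}{k_j},\qquad j=1,2. \tag{17}$$

Since $r_1\ne r_2$, the solutions of the homogeneous system are $\alpha+\beta b/a$, with constants $\alpha,\beta$.

*Step 5: Passing to the candidate.* The function $W=u_1^*/u_1=u_2^*/u_2$ is positive on $\mathbb R^2$ and satisfies $L_jW=0$. By Steps 3 and 4, the functions $W/(W(1,0)+|W_b(1,0)|)$ of $(a,b)$ are locally bounded with all derivatives. Their limits have the form $\alpha+\beta b/a$ with $\alpha+|\beta|=1$. Nonnegativity for all $b$ forces $\beta=0$, so every limit equals 1.

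Hence (13) also holds for $u_j^*$. Steps 2–4 therefore apply to the system (7) of the candidate. Let $w$ now be a solution of that system.

*Step 6: Conclusion.* Suppose $|m(\epsilon)|\to\infty$ along $\epsilon=2^{-l}$. Every limit of $v/m$ solves the homogeneous system, vanishes at $(1,0)$, and has $b$-derivative 1 there. Thus $v/m\to b/a$. But $m(\epsilon/2)=v_b(4,0)/2$, so $m(\epsilon/2)/m(\epsilon)\to1/8$, a contradiction.

So $m$ is bounded along a subsequence, and (17) has a solution. For this solution, $v_{bb}$ and $v_a+(b/a)v_b$ are both constant. Differentiating the latter twice in $b$ gives $(2/a)v_{bb}=0$. Hence $\dot q_1(p_1)/k_1=\dot q_2(p_2)/k_2$. This holds for uncountably many $\theta$, so $\dot q$ is trivial by Proposition 2(c). ∎

Propositions 1, 3, and 4 prove Theorem 1.

## VII. Homothetic Ellipses

It remains to prove Theorem 2 for homothetic ellipses. Here we use complex frequencies at which two opposite points of each ellipse contribute together. Asymptotics of this kind were used by Kobayashi and by Bianchi to recover convex bodies from Fourier data; see [1].

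The hypotheses of Proposition 1 are preserved by a common linear map. They are also preserved by translating the $j$th true curve together with the $j$th member of every candidate. We may thus assume that $q_j=|x|^2-r_j^2$, that $\mu_j$ has angular density $f_j(\varphi)$, and that $\mu_1\ne\mu_2$. If the radii are equal, we take them to be 1. Put $\tilde f_j(\varphi)=f_j(\varphi+\pi)$.

Let $t=s\theta$, where $\theta=(\cos\varphi,\sin\varphi)$, $\sigma\le\operatorname{Re}s\le\sigma+1$, and $\operatorname{Im}s\ge k_0$. The method of stationary phase gives

$$V_j:=\sqrt s\,u_j=A_je^{r_js}+B_je^{-r_js}, \tag{18}$$

where $A_j,B_j$ have termwise differentiable asymptotic expansions in $1/s$:

$$A_j\sim\sqrt{\frac{2\pi}{r_j}}\Big(f_j+\frac{f_j''+f_j/4}{2r_js}+\cdots\Big),\qquad B_j\sim i\sqrt{\frac{2\pi}{r_j}}\Big(\tilde f_j-\frac{\tilde f_j''+\tilde f_j/4}{2r_js}+\cdots\Big).$$

Put $\Omega=A_1B_2-A_2B_1$ and $\chi=f_1/f_2$. We choose a nondegenerate compact interval $I$ of angles according to three cases.

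- *Case 1:* $r_1\ne r_2$. Any $I$ will do.
- *Case 2:* $r_1=r_2$ and $\chi$ is not $\pi$-periodic. Choose $I$ on which the leading term $2\pi i(f_1\tilde f_2-f_2\tilde f_1)$ of $\Omega$ has no zero.
- *Case 3:* $r_1=r_2$ and $\chi$ is $\pi$-periodic. The expansions give $\Omega=2\pi i(\chi'f_2\tilde f_2)'/s+O(s^{-2})$. Since $\chi$ is periodic and nonconstant, $\chi'f_2\tilde f_2$ vanishes somewhere but not everywhere. Choose $I$ on which neither this function nor its derivative vanishes.

**Proposition 5:** *After a common translation, every smooth equivalent candidate lies on the true circles.*

*Proof:* By the odd part of (11), the two candidate ellipses have the same center. Move it to the origin.

In Case 1, (11) shows that both are circles, because square roots of pairwise nonproportional positive definite forms are linearly independent. The support of $\mu_1*\mu_2^*=\mu_2*\mu_1^*$ is an annulus, possibly with inner radius zero. Comparing its two radii gives $\{r_1,r_2^*\}=\{r_2,r_1^*\}$, so $r_j^*=r_j$.

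In Cases 2 and 3, (11) shows that the candidate ellipses coincide. Let $h(\varphi)$ be their support function. As in (18), $\sqrt s\,u_j^*=A_j^*e^{hs}+B_j^*e^{-hs}$, where $A_j^*$ has a nonzero leading term. If $h(\varphi)\ne1$ for some $\varphi\in I$, the four exponents $\pm1\pm h$ in (5) are distinct. Then $A_1A_2^*-A_2A_1^*$ and $B_1A_2^*-B_2A_1^*$ vanish to all orders in $1/s$. So does $\Omega$, contrary to the choice of $I$. Hence $h=1$ on $I$, and the ellipse is the unit circle. ∎

By (5), such a candidate again has $\mu_1^*\ne\mu_2^*$. The next proposition therefore completes the proof of Theorem 2.

**Proposition 6:** *Every pair of distinct smooth distributions on circles centered at the origin is rigid.*

*Proof:* Here $L_j=\nabla^2+2\nabla\log u_j\cdot\nabla$, where $\nabla^2$ is the Laplacian. With $g=\log(u_1/u_2)$, subtraction gives $2\nabla g\cdot\nabla w=e_1-e_2$. The two derivatives of this equation, together with $L_1w=e_1$, determine all second derivatives of $w$ wherever $u_1u_2\ne0$ and $\nabla g\cdot\nabla g\ne0$. Since $g$ is real and nonconstant on $\mathbb R^2$, the excluded set $\Sigma$ is a proper analytic subset. So the system is of finite type.

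Let $\Pi$ be the product of the half-strip in (18) with $I$. Let $\mathcal B$ be the class of functions on $\Pi$ that are bounded together with each of their derivatives. We take first $\sigma$ and then $k_0$ large. Then $V_j$, $1/V_j$, and $e_j$ belong to $\mathcal B$. In Case 1, $g_s$ is close to $r_1-r_2$. In the other cases,

$$g_s=\frac{2\Omega}{V_1V_2}+O(s^{-2}). \tag{19}$$

Choose $k_l\to\infty$ with $e^{ir_jk_l}\to1$ for both $j$, taking $k_l=2\pi l$ in Cases 2 and 3. For a function $F$, write $F^\circ$ for a subsequential limit of $F(s+ik_l,\varphi)$ on the full vertical strip. Then $A_j^\circ,B_j^\circ$ are the leading terms of $A_j,B_j$, and

$$V_j^\circ e_j^\circ=-\dot q_j(r_j\theta)A_j^\circ e^{r_js}-\dot q_j(-r_j\theta)B_j^\circ e^{-r_js}. \tag{20}$$

Put $\beta=g_\varphi/(sg_s)$ and $\omega=(e_1-e_2)/(2g_s)$. In Cases 1 and 2, $\beta\in s^{-1}\mathcal B$ and $\omega\in\mathcal B$. In Case 3, $\beta\in\mathcal B$ and $\omega\in s\mathcal B$. In that case $V_1^\circ=\chi V_2^\circ$ and $g_\varphi^\circ=\chi'/\chi$, so (19) gives $\beta^\circ=\kappa(\varphi)(V_2^\circ)^2$ with $\kappa\ne0$. This is large when $\sigma$ is large.

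In every case, therefore, $\nabla g\cdot\nabla g=g_s^2(1+\beta^2)\ne0$ on $\Pi$, and a local solution $w$ continues to $\Pi$. The functions $X=w_s$ and $Y=w_\varphi/s$ satisfy

$$X+\beta Y=\omega, \tag{21}$$

$$\partial_s(V_j^2X)+s^{-1}\partial_\varphi(V_j^2Y)=V_j^2e_j, \tag{22}$$

$$\partial_s(sY)=X_\varphi. \tag{23}$$

We first show that $Y$ is bounded and that $X$ has a bounded limit $X^\circ$.

*Cases 1 and 2.* Put $Z=sY$, and eliminate $X$ by (21). With a constant $c$, (22) and (23) give

$$|Z_\varphi|\le c\,(|s|^2+|Z|+|Z_s|),\qquad |Z_s|\le c\,\big(1+|s|^{-2}(|Z|+|Z_\varphi|)\big).$$

For large $|s|$, these imply $|Z_s|\le c'(1+|Z|/|s|^2)$. Gronwall's inequality on vertical lines gives $Z=O(|s|)$. Hence $Y$ is bounded and $X=\omega+O(1/s)$.

*Case 3.* Suppose $\omega\in s^m\mathcal B$, where $m$ is 0 or 1. After eliminating $X$, (23) and (22) with $j=2$ form a linear system for $Y_s$ and $s^{-1}Y_\varphi$. Its determinant, after removing the factors $s$ and $V_2^2$, is $1+\beta^2$. Solving it gives

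$$s^{-1}Y_\varphi\in\gamma Y+s^m\mathcal B,\qquad Y_s\in\tilde\gamma Y+s^m\mathcal B,$$

where $\gamma,\tilde\gamma\in\mathcal B$ and $\gamma^\circ=2\beta_s^\circ/(1+(\beta^\circ)^2)$. When we equate mixed derivatives, the terms $\gamma\tilde\gamma Y$ cancel. What remains is $(\gamma_s+\zeta)Y\in s^m\mathcal B$ with $\zeta\in s^{-1}\mathcal B$. Now

$$\gamma^\circ=4\kappa^{-1}(A_2^\circ)^{-2}e^{-2s}\big(1+O(e^{-2s})\big)\qquad(\operatorname{Re}s\to\infty),$$

so $\gamma_s+\zeta$ is bounded away from zero on $\Pi$. Thus $X,Y\in s^m\mathcal B$.

Start with $m=1$. Dividing (22) by $s$ and (23) by $s^2$, we find that any limits have the form $(X/s)^\circ=c_1(\varphi)/(V_2^\circ)^2$ and $(Y/s)^\circ=c_2(\varphi)$. By (21) and (19),

$$e_1^\circ-e_2^\circ=\kappa_1c_1/(V_2^\circ)^4+\kappa_2c_2,$$

with nonzero factors $\kappa_1(\varphi),\kappa_2(\varphi)$. Continue this identity to the whole $s$-plane. The function $V_2^\circ$ has zeros there, and by (20) the left side has at most simple poles. Hence $c_1=0$.

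This holds for every subsequence, so $X/s\to0$ with its derivatives. Integrating (23) gives $sY=o(s^2)$, so $c_2=0$. Thus $e_1^\circ=e_2^\circ$. By the expansions, $e_1-e_2\in s^{-1}\mathcal B$, and hence $\omega\in\mathcal B$. We may now take $m=0$, which gives $X,Y\in\mathcal B$.

*Conclusion.* In all cases, passing to the limit in (22) in the sense of distributions gives

$$\partial_s\big((V_j^\circ)^2X^\circ\big)=(V_j^\circ)^2e_j^\circ. \tag{24}$$

By (20), the right side is a combination of $e^{\pm2r_js}$ and the constant

$$-A_j^\circ B_j^\circ\big(\dot q_j(r_j\theta)+\dot q_j(-r_j\theta)\big).$$

Since $(V_j^\circ)^2X^\circ$ is bounded on vertical lines, this constant vanishes for $\varphi\in I$. The even part of $\dot q_j$ is therefore a multiple of $q_j$, and $\dot q_j=y_j\cdot\nabla q_j+c_jq_j$ for some vectors $y_j$ and constants $c_j$.

Integrating (24) now gives $X^\circ=-y_j\cdot\theta+b_j(\varphi)/(V_j^\circ)^2$ for both $j$, with some functions $b_j$. Continue the equality of these two expressions in $s$, and let $\operatorname{Re}s\to\infty$. We obtain $y_1\cdot\theta=y_2\cdot\theta$ on $I$. Hence $y_1=y_2$, and $\dot q$ is trivial. ∎

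## VIII. Conclusion

We have shown that a second curve can take the place of a model for the noise distribution. Two algebraic curves in general position that satisfy (V) and share their additive noise can be fitted at the rate $1/\sqrt N$, up to a common translation, whatever that distribution is. For smooth distributions on complete ellipses, sought in a compact class, the only exception is a pair of translates.

The methods of [2], [6], and [9] need only one curve but restrict the noise. Ours needs two labeled curves, or one ellipse and a symmetry of the noise as in the Corollary. It does not cover noise that depends on the position of the true point. The constant in (4) comes from a compactness argument and is not uniform over the true curves and distributions. Finally, for fixed curves (3) is a convex quadratic function of the two distributions, but the search over the curves is not convex. Our results concern its global minimum, and we have not analyzed an iteration for finding it.
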